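# Quadratic versus Neural Lyapunov Certificates under Log-Concave Stiffness Uncertainty: A Sixth-Root Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines, up to logarithmic factors, how much an arbitrary Lyapunov certificate can gain over a quadratic one under a distributionally robust chance constraint. We consider fully actuated mechanical systems with $n$ degrees of freedom and log-concave stiffness uncertainty, and compare the smallest computed-torque gains that the two classes certify. The risk tolerance and the Wasserstein radius, measured in standard deviations, are held fixed. If every parameter value must be certified, the gains can differ by a factor of order $n^{1/2}$. We show that the largest ratio drops to $n^{1/6}$ when the ambiguity set contains the true distribution. The same exponent governs the certified contraction rates of discrete-time linear systems with affine log-concave uncertainty. When the ambiguity set is built from polynomially many samples, at least a constant multiple of the number of parameters, the exponent is $1/4$. In the example attaining it, near-optimal certificates are invalid for all but a vanishing fraction of the true parameters. Explicit systems show that both exponents are sharp.

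**Index Terms.** Lyapunov methods, learning for control, optimization under uncertainty, random matrices.

## I. Introduction

Long, Cortés, and Atanasov [1] train a policy and a neural Lyapunov function for systems with affine parametric uncertainty. They require one function to decrease at all states, with probability at least $1-\epsilon$ over the parameter, for every distribution in a Wasserstein ball. Networks are more expressive than quadratic forms, but they are also harder to train and verify. We ask how much this expressiveness can be worth under that constraint.

For worst-case uncertainty the answer is classical. Restricting a common Lyapunov norm to be ellipsoidal costs at most a factor $\sqrt n$, and this is attained [3], [4]. A chance constraint lets both kinds of certificate discard a fraction of the parameters, so it is not clear which kind benefits more.

We study the question for mechanical systems with uncertain stiffness, using the smallest certifiable feedback gain as the measure of a certificate class. The parameter has a log-concave distribution, such as a Gaussian or the uniform distribution on a convex body. For fixed risk tolerance $\epsilon\le1/4$ and fixed radius, our **contributions** are as follows.

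- If the ambiguity set contains the true distribution, quadratic certificates lose a factor $O(n^{1/6}\log^{5/2}n)$, regardless of the number of parameters (Theorem VI.4). There are systems for which they lose $\Omega(n^{1/6})$ (Proposition VII.2).
- The same bounds hold for the contraction rates of discrete-time linear systems with arbitrary nominal dynamics (Corollary VI.5).
- If the ambiguity set is built from $N\ge Ck$ samples of $k$ parameters, the loss is $O(n^{1/4}\log n)$ with high probability (Theorem VI.6). For $N\le e^n$ it can be $\Omega((n/\log N)^{1/4})$, and in our example this advantage comes from overfitting (Proposition VII.3).

These are statements about growth with the dimension. Because of the logarithms, they improve on $\sqrt n$ only for large $n$. In continuous time, some restriction on the nominal closed loop is necessary (Remark VII.5).

## II. Related Work

This section places the results among known bounds for certificate classes and credits the tools we use.

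**Conservatism of Certificate Classes.** The factor $\sqrt n$ follows from John's theorem and is due to Ando and Shih [3] and Blondel *et al.* [4]. For $N$ matrices, the factor $\sqrt N$ is also valid [5]. Parrilo and Jadbabaie [6] and Debauche *et al.* [7] gave worst-case approximation guarantees for polynomial and neural certificates. To our knowledge, no better exponent than $1/2$ was known for quadratic certificates under a chance constraint with an unrestricted number of parameters.

**Chance-Constrained Certificates.** Long *et al.* [2] compared polynomial and neural distributionally robust certificates numerically. Berger *et al.* [8] and Boffi *et al.* [9] proved sample guarantees within a fixed class. Ben-Tal and Nemirovski [10] and So [11] approximated chance-constrained matrix inequalities through matrix variances, an idea we use in Lemma V.5. Those results concern a given matrix inequality and do not compare it with nonquadratic certificates.

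**Similarity to Hilbert Space Contractions.** Our parameter $\sigma_*$ is an instance of the operator-space spectral radius of Shalit and Shamovich [12], and $\beta$ is the outer spectral radius [13]. Lemma VI.1 is an elementary form of the interpolation between row and column norms in Pisier's work [14]. Kalton *et al.* [15] represent operator families on Hilbert space when they are bounded for a suitable norm on tuples of vectors. Proposition VI.3 follows that pattern. Its new ingredient is a particular norm on tuples, built by real interpolation, which yields the exponent $1/6$.

## III. Background

This section fixes notation and states the probabilistic results we cite.

### A. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_p$ for Schatten norms. For a norm $\nu$ on $\mathbb R^n$, the induced operator norm is $\|A\|_\nu$. A norm is *ellipsoidal* if $\nu(q)=\|Sq\|$ for an invertible $S$. The symbol $g$ denotes a standard Gaussian vector of the appropriate dimension, and $W_1$ is the 1-Wasserstein distance. The letters $C,c$ denote positive absolute constants that may change between occurrences.

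### B. Log-Concave Uncertainty

A random vector is *isotropic* if it has mean zero and identity covariance. Let $\xi\in\mathbb R^k$ be isotropic and log-concave. Its orthogonal projections have the same two properties. Let $A(\xi)=\sum_{i=1}^k\xi_iA_i$ with $A_i\in\mathbb R^{n\times n}$, $n\ge2$, and put

$$\sigma=\max\Big\{\Big\|\sum_iA_iA_i^\top\Big\|,\ \Big\|\sum_iA_i^\top A_i\Big\|\Big\}^{1/2}.$$

**(F1)** For a unit vector $\theta$, the density of $\theta^\top\xi$ is at most $1$, and $\mathbb P(\theta^\top\xi\ge0)\ge1/e$ [16].

**(F2)** If $F$ is a seminorm, $\lambda>0$, and $\mathbb P(F(\xi)\le\lambda)\ge3/4$, then $\mathbb E\exp(F(\xi)/C\lambda)\le2$ [17]. In particular, $\mathbb EF\le C\lambda$ and $(\mathbb EF^2)^{1/2}\le C\,\mathbb EF$.

**(F3)** For a norm $F$ on $\mathbb R^k$, each of $\mathbb EF(\xi)$ and $\mathbb EF(g)$ is at most $C\sqrt{\log 2k}$ times the other [18], [19]. We use the form stated in [20, Theorem 1.2]. For $F(\xi)=\|A(\xi)\|_\nu$, projecting out the kernel of $A$ leaves at most $n^2$ dimensions, so the factor is $C\sqrt{\log n}$. This fact is not needed for Gaussian uncertainty.

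**(F4)** $\mathbb E\|A(g)\|\le\sigma\sqrt{2\log 2n}$ [21, Theorem 4.1.1].

## IV. Problem Formulation

Consider the system

$$\ddot q=f_0(q,\dot q)+u+A(\xi)q,\qquad q,u\in\mathbb R^n, \tag{1}$$

with known $f_0$, unconstrained input, and a parameter $\xi\sim\mathbb P^*$ that is constant in time. This is the model of [1] with state $x=(q,\dot q)$ and perturbation directions $(0,A_iq)$. We apply the critically damped computed-torque policy with gain $\kappa>0$,

$$\pi_\kappa(x)=-f_0(q,\dot q)-\kappa q-2\sqrt\kappa\,\dot q .$$

**Assumption 1 (Uncertainty and risk).** The distribution $\mathbb P^*$ is isotropic and log-concave, $n\ge2$, and $0<\epsilon\le1/4$.

Isotropy is a normalization. The mean can be absorbed into $f_0$ and the covariance into the $A_i$. Wasserstein radii are then measured in standard deviations.

Let $\mathcal X$ be a compact neighborhood of the origin. A *certificate* is a positive definite $C^1$ function $V$. Its certified set is

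$$\mathcal C(V,\kappa)=\{\xi:\dot V(x,\pi_\kappa(x),\xi)<0\ \text{ for all }x\in\mathcal X\setminus\{0\}\}.$$

This Borel set is convex because $\dot V$ is affine in $\xi$. For an ambiguity set $\mathcal M$, the distributionally robust constraint is

$$\inf_{\mathbb P\in\mathcal M}\mathbb P\big(\mathcal C(V,\kappa)\big)\ge1-\epsilon. \tag{2}$$

The version in [1] adds a decay margin, which we discuss in Remark V.6. Given independent samples $\xi^{(1)},\dots,\xi^{(N)}$ with empirical distribution $\mathbb P_N$, the ambiguity set of [1] is $\mathcal M_N^r=\{\mathbb P:W_1(\mathbb P,\mathbb P_N)\le r\}$.

Let $\kappa_{\rm all}(\mathcal M)$ be the infimum of the gains for which some certificate satisfies (2). Define $\kappa_{\rm quad}(\mathcal M)$ in the same way using quadratic certificates.

**Problem 1 (Value of nonquadratic certificates).** Find the largest possible growth of $\kappa_{\rm quad}(\mathcal M)/\kappa_{\rm all}(\mathcal M)$ with $n$, over all $k$, $A_1,\dots,A_k$, and $\mathbb P^*$.

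## V. Reformulation of the Certificate Constraint

In this section, we replace (2) by a constraint on operator norms and relate it to two matrix parameters.

### A. Certified Sets

Call a distribution $\mathbb P$ *spread* if $\mathbb P(\theta^\top\xi\ge1/20)\ge0.3$ for every unit vector $\theta$.

**Lemma V.1 (Convex sets of large probability).** The distribution $\mathbb P^*$ is spread. If $N\ge Ck$, then $\mathbb P_N$ is spread with probability at least $1-e^{-cN}$.

If $\mathbb P$ is spread and $\mathcal C$ is a convex Borel set with $\mathbb P(\mathcal C)\ge3/4$, then $\mathcal C$ contains the open ball of radius $1/20$ about the origin. Moreover, for all vectors $w_1,\dots,w_k$,

$$\sum_i\|w_i\|^2\le35^2\int_{\mathcal C}\Big\|\sum_i\xi_iw_i\Big\|^2\,d\mathbb P. \tag{3}$$

*Proof.* By (F1), $\mathbb P^*(\theta^\top\xi\ge1/20)\ge1/e-1/20>0.317$. Halfspaces have VC dimension $k+1$, so the expected uniform deviation of $\mathbb P_N$ on halfspaces is at most $C\sqrt{k/N}$ [22, Chapter 8]. The bounded differences inequality gives the claim for $\mathbb P_N$.

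If $\mathcal C$ missed a point of norm less than $1/20$, separation would give a unit $\theta$ with $\theta^\top\xi<1/20$ on $\mathcal C$. This would force $\mathbb P(\mathcal C)\le0.7$.

Finally, for each unit $\theta$, we have $|\theta^\top\xi|\ge1/20$ on a subset of $\mathcal C$ of probability at least $0.35$. Hence $\int_{\mathcal C}(\theta^\top\xi)^2d\mathbb P\ge35^{-2}$. Diagonalizing the Gram matrix of the $w_i$ gives (3). ∎

### B. From Certificates to Norms

**Lemma V.2 (Certificates and operator norms).**

(i) If $0\in\mathcal C(V,\kappa)$, there is a norm $\nu$ with $\|A(\xi)\|_\nu\le80\kappa$ on $\mathcal C(V,\kappa)$. It is ellipsoidal if $V$ is quadratic.

(ii) For every norm $\nu$ and $0<\lambda<\kappa$, there is a certificate $V$ with $\{\xi:\|A(\xi)\|_\nu\le\lambda\}\subseteq\mathcal C(V,\kappa)$. It is quadratic if $\nu$ is ellipsoidal.

*Proof.* Put $y=q+\dot q/\sqrt\kappa$ and rescale time by $\sqrt\kappa$. The closed loop becomes

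$$q'=-q+y,\qquad y'=-y+A(\xi)q/\kappa. \tag{4}$$

Its matrix is $-I+E+F_\xi$, where $E(q,y)=(y,0)$ and $F_\xi(q,y)=(0,A(\xi)q/\kappa)$. Both $E$ and $F_\xi$ have square zero.

For (i), take a closed ball $B\subseteq\mathcal X$ about the origin and a level $0<v<\min_{\partial B}V$. The set $\{x\in B:V(x)\le v\}$ is forward invariant for each certified $\xi$. By linearity, so is its symmetric convex hull. This hull is the unit ball of a norm $|\cdot|$, which is ellipsoidal if $V$ is quadratic.

Let $\mu(M)=\lim_{t\downarrow0}(|I+tM|-1)/t$ be the logarithmic norm. It is subadditive and satisfies $\mu(M)\le|M|$ and $|e^{tM}|\le e^{t\mu(M)}$. Invariance gives $\mu(E+F_\xi)\le1$ for certified $\xi$.

If $M^2=0$ and $\mu(M)\le m$ with $m>0$, then $|I+M/m|=|e^{M/m}|\le e$, so $|M|\le4m$. Taking $\xi=0$ gives $|E|\le4$. It follows that $\mu(F_\xi)\le5$, and so $|F_\xi|\le20$. Since $EF_\xi(q,0)=(A(\xi)q/\kappa,0)$, the norm $\nu(q)=|(q,0)|$ proves (i).

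For (ii), increase $\lambda$ slightly and approximate $\nu$ by a norm that is $C^1$ away from the origin, if necessary. Along (4), the function $V=\nu(q)^2+\nu(y)^2$ satisfies

$$V'\le-2V+2(1+\lambda/\kappa)\,\nu(q)\nu(y)\le-(1-\lambda/\kappa)V. \qquad ∎$$

Define

$$\lambda_{\rm all}(\mathcal M)=\inf\Big\{\lambda>0:\ \inf_{\mathbb P\in\mathcal M}\mathbb P\big(\|A(\xi)\|_\nu\le\lambda\big)\ge1-\epsilon\ \text{ for some norm }\nu\Big\},$$

and define $\lambda_{\rm quad}$ using ellipsoidal norms. The two lemmas give the following result.

**Proposition V.3 (Equivalent formulation).** If $\mathcal M$ contains a spread distribution, then

$$\lambda_{\rm all}/80\le\kappa_{\rm all}\le\lambda_{\rm all},\qquad\lambda_{\rm quad}/80\le\kappa_{\rm quad}\le\lambda_{\rm quad}.$$

### C. Two Matrix Parameters

A *change of basis* replaces each $A_i$ by $SA_iS^{-1}$. Let $\sigma_*$ be the infimum of $\sigma$ over all changes of basis. Put

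$$\Phi(H)=\sum_iA_iHA_i^\top,\qquad\Phi^*(H)=\sum_iA_i^\top HA_i,\qquad\beta=\limsup_{t\to\infty}\big(\operatorname{tr}\Phi^t(I)\big)^{1/2t}.$$

Note that $\operatorname{tr}\Phi^t(I)=\operatorname{tr}(\Phi^*)^t(I)$.

**Lemma V.4 (Lower bounds).** If $\mathcal M$ contains a spread distribution, then $\lambda_{\rm quad}\ge\sigma_*/35$ and $\lambda_{\rm all}\ge\beta/35$. Also, $\beta^2\le\mathbb E\|A(g)\|_\nu^2$ for every norm $\nu$.

*Proof.* Suppose $\mathcal C=\{\xi:\|A(\xi)\|_\nu\le\lambda\}$ has probability at least $3/4$ under a spread $\mathbb P$. If $\nu$ is ellipsoidal, change basis to make it Euclidean. Applying (3) to $w_i=A_iv$ and to $w_i=A_i^\top v$ gives $\sigma\le35\lambda$.

For general $\nu$, let $\phi_t(v)=v^\top(\Phi^*)^t(I)v$. By (3),

$$\phi_t(v)=\sum_i\phi_{t-1}(A_iv)\le35^2\int_{\mathcal C}\phi_{t-1}(A(\xi)v)\,d\mathbb P.$$

By induction, $\phi_t(v)\le C_\nu(35\lambda)^{2t}\nu(v)^2$ with $C_\nu$ independent of $t$. Hence $\beta\le35\lambda$. The last claim follows in the same way from $\phi_t(v)=\mathbb E\phi_{t-1}(A(g)v)$. ∎

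**Lemma V.5 (Quadratic certificates from $\sigma_*$).** If every $\mathbb P\in\mathcal M$ satisfies $W_1(\mathbb P,\mathbb P^*)\le2r$, then

$$\lambda_{\rm quad}(\mathcal M)\le C\,\frac{1+r}{\epsilon}\,\sigma_*\log n. \tag{5}$$

The same bound holds for $\mathcal M=\mathcal M_N^r\cup\{\mathbb P^*\}$ with probability at least $1-e^{-N}$. For Gaussian $\mathbb P^*$, the factor $\log n$ can be replaced by $\sqrt{\log n}$.

*Proof.* In any basis, $F(\xi)=\|A(\xi)\|$ is $\sigma$-Lipschitz. By (F3) and (F4), $m:=\mathbb E_{\mathbb P^*}F\le C\sigma\log n$. In the Gaussian case, (F4) alone gives $m\le C\sigma\sqrt{\log n}$. For the first ambiguity set, $\mathbb E_{\mathbb P}F\le m+2r\sigma$.

For the second, (F2) gives $\mathbb Ee^{F/Cm}\le2$. Hence $\mathbb E_{\mathbb P_N}F\le2Cm$, except with probability $2^Ne^{-2N}\le e^{-N}$. On that event, $\mathbb E_{\mathbb P}F\le2Cm+r\sigma$ throughout $\mathcal M_N^r$.

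If $\sigma_*>0$, fix in advance a basis with $\sigma\le2\sigma_*$ and apply Markov's inequality. If $\sigma_*=0$, use $F(\xi)\le\sigma\|\xi\|$ with arbitrarily small $\sigma$, since first moments are bounded on $\mathcal M$. ∎

**Remark V.6 (Neural certificates).** The networks $\|\phi(x)-\phi(0)\|^2+\hat\alpha\|x\|^2$ of [1] are trained to decrease, with a margin, outside a ball of radius $\delta$. Lemma V.2(i) still applies if the maximum of $V$ on that ball is below $\min_{\partial B}V$, by choosing $v$ between the two.

Conversely, scale the certificate of Lemma V.2(ii) so that $V\ge2\hat\alpha\|x\|^2$. Cut off $(V-\hat\alpha\|x\|^2)^{1/2}$ near the origin, and approximate it in $C^1(\mathcal X)$ by a tanh network [23]. The closed-loop matrices are bounded on $\{\|A(\xi)\|_\nu\le\lambda\}$, so a positive margin persists outside the ball. In this sense, sufficiently large networks approach $\lambda_{\rm all}$. •

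## VI. Quadratic Approximation of Arbitrary Certificates

In this section, we bound $\sigma_*$ in terms of an arbitrary norm and then derive the main guarantees.

### A. Balanced Coordinates

**Lemma VI.1 (Balancing).** For every $b>\beta$, there is a basis in which $\|\Phi(H)\|_2\le b^2\|H\|_2$ and $\|\Phi^*(H)\|_2\le b^2\|H\|_2$ for all $H$. Consequently, $\sigma_*\le n^{1/4}\beta$.

*Proof.* The matrices $Q=\sum_{t\ge0}b^{-2t}\Phi^t(I)$ and $P=\sum_{t\ge0}b^{-2t}(\Phi^*)^t(I)$ are positive definite, with $\Phi(Q)\preceq b^2Q$ and $\Phi^*(P)\preceq b^2P$. A change of basis sends them to $SQS^\top$ and $S^{-\top}PS^{-1}$. As in balanced realization, choose $S$ so that both equal one matrix $\Sigma$.

Put $B_i=\Sigma^{-1/2}A_i\Sigma^{1/2}$ and $B_i'=\Sigma^{1/2}A_i\Sigma^{-1/2}$. Then $\sum B_iB_i^\top\preceq b^2I$ and $\sum B_i'^\top B_i'\preceq b^2I$. Writing $\sum B_i\otimes B_i'$ as a block row times a block column bounds its norm by $b^2$. Exchanging the tensor factors gives the same bound for $\sum B_i'\otimes B_i$.

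Let $K=\sum A_i\otimes A_i$ be the matrix of $\Phi$, and let $\Delta=\Sigma^{-1/2}\otimes\Sigma^{1/2}$. The two sums above are $\Delta K\Delta^{-1}$ and $\Delta^{-1}K\Delta$. Thus $K^\top K$ is similar to $(\Delta^{-1}K\Delta)^\top(\Delta K\Delta^{-1})$, which has norm at most $b^4$. Hence $\|K\|\le b^2$. Taking $H=I$ gives $\sigma^2\le b^2\sqrt n$. ∎

### B. The Sixth-Root Bound

Fix a norm $\nu$ and scale the $A_i$ so that $\mathbb E\|A(g)\|_\nu^2=1$. Then $\beta\le1$ by Lemma V.4. We work in the basis of Lemma VI.1 with $b^2=2$, transporting $\nu$ accordingly.

For a matrix $Y$ with $n$ rows, define

$$\ell(Y)=\big(\mathbb E\,\nu(Yg)^2\big)^{1/2},\qquad\psi(Y)=\ell(Y)^{1/3}\|Y\|_2^{2/3},$$

$$\Psi(Y)=\inf\Big\{\sum_j\psi(Y_j):Y=\sum_jY_j\Big\},$$

where the sums are finite. The quantity $\ell$ is the classical Gaussian norm [24]. It depends only on $YY^\top$, and it is monotone in that matrix by Jensen's inequality. Since $\ell$ is equivalent to $\|\cdot\|_2$, the function $\Psi$ is a norm. It satisfies

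$$\Psi(YT)\le\|T\|\,\Psi(Y),\qquad\max\{\Psi(Y),\Psi(Z)\}\le\Psi([Y,Z])\le\Psi(Y)+\Psi(Z). \tag{6}$$

The first inequality holds for $\ell$ and $\|\cdot\|_2$, hence for $\Psi$, and it implies the others.

For $Z=[Z_1,\dots,Z_k]$ with blocks of equal size, define the linear maps

$$U(Y)=[A_1Y,\dots,A_kY],\qquad D(Z)=\sum_iA_iZ_i .$$

We will bound these maps in two ways. The bound in $\ell$ is good at low rank, and the bound in $\|\cdot\|_2$ is good at high rank. The exponents in $\psi$ make the dependence on rank cancel.

**Lemma VI.2 (Interpolated bounds).** Let $J=1+\lfloor\log_2n\rfloor$ and $\Lambda_0=2^{1/3}n^{1/6}J$. Then

$$\Psi(U(Y))\le\Lambda_0\Psi(Y),\qquad\Psi(D(Z))\le\Lambda_0\Psi(Z).$$

*Proof.* We first prove four estimates:

$$\ell(U(Y))\le\sqrt{\operatorname{rank}Y}\,\ell(Y),\qquad\nu(D(Z)v)\le\ell(Z)\|v\|, \tag{7}$$

$$\|U(Y)\|_2\le\sqrt2\,n^{1/4}\|Y\|_4,\qquad\|D(Z)\|_{4/3}\le\sqrt2\,n^{1/4}\|Z\|_2. \tag{8}$$

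Both sides of the first estimate depend only on $YY^\top$, so assume that $Y$ has $a=\operatorname{rank}Y$ columns. Let $\Gamma$ be a $k\times a$ standard Gaussian matrix with rows $\Gamma_i^\top$, independent of $g\in\mathbb R^a$. Then

$$\sum_iA_iY\Gamma_i=\mathbb E_g\big[A(\Gamma g)\,Yg\big].$$

By Cauchy–Schwarz, the squared $\nu$-norm of this vector is at most $\ell(Y)^2\,\mathbb E_g\|A(\Gamma g)\|_\nu^2$. Average over $\Gamma$ and use $\mathbb E_\Gamma\|A(\Gamma g)\|_\nu^2=\|g\|^2$. This gives $\ell(U(Y))^2\le a\,\ell(Y)^2$.

For the second estimate, let $\Gamma$ have as many columns as $Z_i$, and put $w=\sum_iZ_i\Gamma_i$. Then

$$D(Z)v=\mathbb E[A(\Gamma v)w],\qquad\mathbb E\nu(w)^2=\ell(Z)^2,\qquad\mathbb E\|A(\Gamma v)\|_\nu^2=\|v\|^2.$$

Cauchy–Schwarz completes the proof of (7).

Next, $\|U(Y)\|_2^2=\operatorname{tr}\Phi(YY^\top)\le2\sqrt n\,\|Y\|_4^2$. Likewise,

$$\langle D(Z),Y\rangle\le\|Z\|_2\big(\operatorname{tr}\Phi^*(YY^\top)\big)^{1/2}\le\sqrt2\,n^{1/4}\|Z\|_2\|Y\|_4.$$

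Schatten duality completes the proof of (8).

Now order the nonzero singular values of a matrix $Y$ decreasingly. For $0\le j<J$, let $\Pi_j$ project onto the right singular vectors with indices in $[2^j,2^{j+1})$. Then $Y=\sum_jY\Pi_j$ and $\operatorname{rank}\Pi_j\le2^j$. The singular values in block $j$ are at most $2^{-j/p}\|Y\|_p$ for each $p\ge1$. Therefore

$$\|Y\Pi_j\|_4\le2^{-j/4}\|Y\|_2,\qquad\|Y\Pi_j\|_2\le2^{-j/4}\|Y\|_{4/3}. \tag{9}$$

By (7)–(9),

$$\psi(U(Y\Pi_j))\le\big(2^{j/2}\ell(Y)\big)^{1/3}\big(\sqrt2\,n^{1/4}2^{-j/4}\|Y\|_2\big)^{2/3}=2^{1/3}n^{1/6}\psi(Y).$$

Summing over $j$ gives $\Psi(U(Y))\le\Lambda_0\psi(Y)$.

For $D$, apply the decomposition to $Y=D(Z)$. By (7)–(9),

$$\ell(Y\Pi_j)\le2^{j/2}\ell(Z),\qquad\|Y\Pi_j\|_2\le\sqrt2\,n^{1/4}2^{-j/4}\|Z\|_2.$$

The same calculation gives $\Psi(D(Z))\le\Lambda_0\psi(Z)$. Since $U$ and $D$ are linear, taking the infimum over decompositions replaces $\psi$ by $\Psi$ on the right. ∎

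**Proposition VI.3 (Sixth-root similarity bound).** For all $A_1,\dots,A_k\in\mathbb R^{n\times n}$ and every norm $\nu$,

$$\sigma_*\le2^{4/3}\,n^{1/6}(1+\log_2n)\,\big(\mathbb E\|A(g)\|_\nu^2\big)^{1/2}.$$

*Proof.* The claim is trivial if all $A_i$ vanish. Otherwise, normalize as above. Let $\Lambda>2\Lambda_0$ and $B=[A_1,\dots,A_k]$. It suffices to find a symmetric $P$ with

$$\Lambda^2P-\Phi^*(P)\succ0,\qquad\Lambda^2I_k\otimes P-B^\top PB\succ0,\qquad P\succ0, \tag{10}$$

because the change of basis $S=P^{1/2}$ then gives $\sigma\le\Lambda$.

Suppose that no such $P$ exists. The triples in (10) form a subspace that misses the open cone of positive definite triples. By separation, some nonzero positive semidefinite triple $(R_1,R_2,R_3)$ is orthogonal to this subspace. That is,

$$\Lambda^2\Big(R_1+\sum_i(R_2)_{ii}\Big)+R_3=\Phi(R_1)+BR_2B^\top, \tag{11}$$

where $(R_2)_{ii}$ are the $n\times n$ diagonal blocks of $R_2$.

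Factor $R_1=YY^\top$ and $(R_2)_{ij}=Z_iZ_j^\top$. Put

$$Z=[Z_1,\dots,Z_k],\qquad T=[Y,Z],\qquad T'=[U(Y),D(Z)].$$

We have $T\ne0$, since otherwise (11) would also force $R_3=0$. Equation (11) gives $\Lambda^2TT^\top\preceq T'T'^\top$, so $\Lambda T=T'L$ for some $L$ with $\|L\|\le1$. By (6) and Lemma VI.2,

$$\Lambda\Psi(T)\le\Psi(U(Y))+\Psi(D(Z))\le2\Lambda_0\Psi(T).$$

This contradicts the choice of $\Lambda$. ∎

### C. Guarantees under Distributional Ambiguity

The first guarantee covers $\mathcal M=\{\mathbb P^*\}$. It also covers $\mathcal M_N^r$ whenever that set contains $\mathbb P^*$, which is the event on which the guarantees of [1] rest.

**Theorem VI.4 (Ambiguity set containing the true distribution).** Under Assumption 1, suppose $\mathbb P^*\in\mathcal M$ and $W_1(\mathbb P,\mathbb P^*)\le2r$ for all $\mathbb P\in\mathcal M$. Then system (1) satisfies

$$\kappa_{\rm quad}(\mathcal M)\le C\,\frac{1+r}{\epsilon}\;n^{1/6}\log^{5/2}n\;\kappa_{\rm all}(\mathcal M).$$

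For Gaussian $\mathbb P^*$, the power $5/2$ can be replaced by $3/2$.

*Proof.* Let $\lambda>\lambda_{\rm all}(\mathcal M)$. Some norm $\nu$ satisfies $\mathbb P^*(\|A(\xi)\|_\nu\le\lambda)\ge3/4$. Applying (F2), then (F3), and then (F2) to the Gaussian vector gives

$$\big(\mathbb E\|A(g)\|_\nu^2\big)^{1/2}\le C\lambda\sqrt{\log n}. \tag{12}$$

Proposition VI.3 yields $\sigma_*\le Cn^{1/6}\log^{3/2}n\;\lambda$. Combine this with (5) and Proposition V.3. In the Gaussian case, (5) and (12) each improve by a factor $\sqrt{\log n}$. ∎

The proof is constructive. Bisection on $\Lambda$ in the matrix inequalities (10) approximates $\sigma_*$ and produces the quadratic certificate. This computation uses only the mean and covariance of the uncertainty.

**Corollary VI.5 (Discrete-time linear systems).** For any matrix $A_0$, define $\lambda_{\rm all}$ and $\lambda_{\rm quad}$ with $A_0+A(\xi)$ in place of $A(\xi)$. These are the best contraction rates of $x^+=(A_0+A(\xi))x$ certified by arbitrary and ellipsoidal norms. Under the hypotheses of Theorem VI.4, they satisfy the same inequality as $\kappa_{\rm all}$ and $\kappa_{\rm quad}$.

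*Proof.* If $\mathbb P^*(\|A_0+A(\xi)\|_\nu\le\lambda)\ge3/4$, then this convex set of parameters contains $0$ by Lemma V.1. Hence $\|A_0\|_\nu\le\lambda$, and $\|A(\xi)\|_\nu\le2\lambda$ on the set. So (12) holds for the tuple $(A_0,\dots,A_k)$, and Proposition VI.3 applies to it. In the resulting basis, the parameter $\sigma$ of this tuple bounds both $\|A_0\|$ and the parameter $\sigma$ of $(A_1,\dots,A_k)$. Conclude as in Lemma V.5. ∎

The corollary applies to each linear state feedback, so it also holds after optimizing over linear policies.

With few samples and a small radius, $\mathcal M_N^r$ need not contain $\mathbb P^*$. The second guarantee covers this case.

**Theorem VI.6 (Sampled ambiguity set).** Under Assumption 1, let $N\ge Ck$ and $r\ge0$. With probability at least $1-2e^{-cN}$, system (1) satisfies

$$\kappa_{\rm quad}\big(\mathcal M_N^r\cup\{\mathbb P^*\}\big)\le C\,\frac{1+r}{\epsilon}\;n^{1/4}\log n\;\kappa_{\rm all}(\mathcal M_N^r).$$

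*Proof.* When $\mathbb P_N$ is spread, Lemmas VI.1 and V.4 give

$$\sigma_*\le n^{1/4}\beta\le35\,n^{1/4}\lambda_{\rm all}(\mathcal M_N^r).$$

Apply Lemmas V.1 and V.5 and Proposition V.3. ∎

## VII. Evaluation

This section evaluates the bounds analytically on two systems. In both, $\mathbb P^*$ may be either standard Gaussian or uniform on $[-\sqrt3,\sqrt3]^k$. The following test excludes all quadratic certificates at once.

**Lemma VII.1 (Eigenvalue test).** Let $O=[O_{ij}]_{i,j=1}^k$ have square blocks of equal size, with $\|O\|\le1$. Every eigenvalue of $\sum_{i,j}A_iA_j\otimes O_{ij}$ has modulus at most $\sigma_*^2$.

*Proof.* The matrix is the product of the block row $[A_i\otimes I]$, the block matrix $[I\otimes O_{ij}]$, and the block column $[A_j\otimes I]$. Its norm is therefore at most $\sigma^2$. Its eigenvalues do not depend on the basis. ∎

### A. A System That Stores Its Parameter

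Let the parameter $\xi$ be an $a\times a$ matrix. On the space $\mathbb R^a\oplus(\mathbb R^{a\times a}\otimes\mathbb R^a)$, of dimension $a+a^3$, define

$$A(\xi)(v,0)=(0,\xi\otimes v),\qquad A(\xi)(0,M\otimes v)=(M\xi v,0), \tag{13}$$

and extend linearly. The first map stores the parameter. The second applies the stored matrix after a new one. For a given $n$, take the largest $a$ with $a+a^3\le n$, and let $A(\xi)$ vanish on the remaining coordinates.

**Proposition VII.2 (Sharpness of the exponent 1/6).** For system (13) and every $\mathcal M$ as in Theorem VI.4,

$$\kappa_{\rm quad}(\mathcal M)\ge c\,n^{1/3},\qquad\kappa_{\rm all}(\mathcal M)\le C\,\frac{1+r}{\epsilon}\,n^{1/6}.$$

The same bounds hold for $\lambda_{\rm quad}$ and $\lambda_{\rm all}$.

*Proof.* Define

$$\nu(v,Z)=\|v\|+\inf\Big\{\sum_j\|M_j\|\,\|v_j\|:Z=\sum_jM_j\otimes v_j\Big\},$$

and add any norm on the remaining coordinates. By (13), $\|A(\xi)\|_\nu\le\|\xi\|$, where $\|\xi\|$ is the spectral norm. This function is 1-Lipschitz in the entries of $\xi$, and $\mathbb E_{\mathbb P^*}\|\xi\|\le C\sqrt a$ [22, Chapter 4]. Markov's inequality gives $\lambda_{\rm all}\le(C\sqrt a+2r)/\epsilon$.

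For the lower bound, let $E_{ij}$ be the matrix units and put $A_{ij}=A(E_{ij})$. Then

$$A_{j'l}A_{ij}(v,0)=\delta_{jj'}(E_{il}v,0).$$

Choose the blocks $O_{(j',l),(i,j)}=\delta_{jj'}E_{il}$. The matrix $O$ maps the basis vector indexed by $(i,j,m)$ to the one indexed by $(j,m,i)$, so $\|O\|=1$.

On $\mathbb R^a\otimes\mathbb R^a$, the matrix in Lemma VII.1 acts as $a\sum_{i,l}E_{il}\otimes E_{il}$. It has the eigenvector $\sum_me_m\otimes e_m$ with eigenvalue $a^2$. Thus $\sigma_*\ge a$, and Lemma V.4 gives $\lambda_{\rm quad}\ge a/35$. Finally, $cn^{1/3}\le a\le n^{1/3}$, and Proposition V.3 applies. ∎

### B. A System with One Hub

Let $d=n-1$ and $\xi=(\eta,\zeta)\in\mathbb R^d\times\mathbb R^d$. On $\mathbb R\oplus\mathbb R^d$, define

$$A(\xi)(s,v)=(\zeta^\top v,\ s\eta). \tag{14}$$

**Proposition VII.3 (Sharpness of the exponent 1/4 and overfitting).** Let $Cn\le N\le e^n$. With probability at least $1-4/N$, system (14) satisfies

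$$\kappa_{\rm quad}(\mathcal M_N^r)\ge c\sqrt n,\qquad\kappa_{\rm all}(\mathcal M_N^r)\le C(1+r/\epsilon)(n\log N)^{1/4}.$$

On the same event, every pair $(V,\kappa)$ satisfying (2) for $\mathcal M_N^r$ obeys

$$\mathbb P^*\big(\mathcal C(V,\kappa)\big)\le(C\kappa^2/n)^{n-1}. \tag{15}$$

*Proof.* The distribution $\mathbb P_N$ is spread except with probability $1/N$. The matrix $\sum_iA(0,e_i)A(e_i,0)$ has eigenvalue $d$. Lemma VII.1 with scalar blocks gives $\sigma_*^2\ge d$. The first bound now follows from Lemma V.4 and Proposition V.3.

Subgaussian tail bounds and a union bound show that, except with probability $3/N$,

$$\max_j\|\xi^{(j)}\|\le C\sqrt n,\qquad\max_{i,j}|\zeta^{(i)\top}\eta^{(j)}|\le C\sqrt{n\log N}.$$

Let $\mathcal K$ be the set of points within distance $r/\epsilon$ of a sample. Under any $\mathbb P\in\mathcal M_N^r$, the expected distance to the samples is at most $r$. Hence $\mathbb P(\mathcal K)\ge1-\epsilon$. Moreover,

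$$m:=\sup_{\xi,\xi'\in\mathcal K}|\zeta^\top\eta'|\le C(1+r/\epsilon)^2\sqrt{n\log N}.$$

The sampled vectors $\zeta^{(j)}$ span $\mathbb R^d$ almost surely, so

$$\nu(s,v)=|s|+m^{-1/2}\sup_{(\eta,\zeta)\in\mathcal K}|\zeta^\top v|$$

is a norm. Substitution in (14) gives $\|A(\xi)\|_\nu\le\sqrt m$ on $\mathcal K$. This proves the second bound.

For (15), the set $\mathcal C=\mathcal C(V,\kappa)$ contains a ball about the origin by Lemma V.1. For $\xi,\xi'\in\mathcal C$, the product $A(\xi)A(\xi')$ has eigenvalue $\zeta^\top\eta'$. Lemma V.2 therefore gives $|\zeta^\top\eta'|\le\lambda^2$, where $\lambda=80\kappa$.

Let $K_1$ and $K_2$ be the closed symmetric convex hulls of the two projections of $\mathcal C$. Then $K_2\subseteq\lambda^2K_1^\circ$, where $K_1^\circ$ is the polar body. The Blaschke–Santaló inequality [24] bounds $\operatorname{vol}K_1\operatorname{vol}K_1^\circ$ by the squared volume of the Euclidean unit ball, which is at most $(2\pi e/d)^d$. The density of $\mathbb P^*$ is at most $(2\pi)^{-d}$. Hence

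$$\mathbb P^*(\mathcal C)\le\mathbb P^*(K_1\times K_2)\le(e\lambda^2/d)^d. \qquad ∎$$

For fixed $r$ and $\epsilon$ and polynomial $N$, a certificate with near-optimal gain on the samples is thus valid with true probability at most $n^{-cn}$ for large $n$. This concerns the certificate only. It does not assert that the system is unstable for a fresh constant parameter.

**Remark VII.4 (Role of the risk tolerance).** The improvement over $\sqrt n$ requires $\epsilon>0$. Let $A(\xi)$ be uniform on the unit ball of the $\ell_\infty$ operator norm, and set $\epsilon=0$. Then $\lambda_{\rm all}\le1$. Averaging over signed permutations turns any feasible quadratic form into a multiple of the identity. The ball contains a matrix whose first column is all ones, so $\lambda_{\rm quad}\ge\sqrt n$. •

**Remark VII.5 (Role of the nominal closed loop).** By (4), $1/\kappa$ is an uncertainty amplitude. For general continuous-time systems, the certifiable amplitudes can still differ by $c\sqrt n$ under the chance constraint. On a ring of $n\ge3$ states, consider

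$$\dot x_i=x_{i+1}-(2+n^{-2})x_i+x_{i-1}+s\xi_i(x_{i+1}-x_{i-1}),$$

with $\xi$ uniform on $[-\sqrt3,\sqrt3]^n$. For $s\le1/\sqrt3$, the Euler step of length $1/3$ is a uniform strict contraction in the maximum norm. A nearby smooth norm therefore certifies every parameter.

Suppose a quadratic $V$ certifies probability at least $3/4$. By Lemma V.1, it certifies every $\|\xi\|<1/20$. Take

$$\theta=2\pi/n,\qquad x_i=\cos(\theta i+\varphi),\qquad\xi_i=-\frac{\sin(2\theta i+2\varphi)}{21\sqrt n}.$$

Averaging over a uniform phase $\varphi$ gives

$$\mathbb E\dot V=2\Big(\frac{s\sin\theta}{21\sqrt n}-2+2\cos\theta-n^{-2}\Big)\mathbb EV.$$

This must be negative, so $s\le C/\sqrt n$. •

## VIII. Conclusions

We compared arbitrary and quadratic Lyapunov certificates for computed-torque control under log-concave stiffness uncertainty. At fixed risk and radius, and up to logarithms, the largest advantage of arbitrary certificates is $n^{1/6}$ when the ambiguity set contains the true distribution. It is $n^{1/4}$ when that set is built from polynomially many samples, at least $Ck$ of them. The first exponent also holds for discrete-time linear systems.

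We have not determined whether the logarithmic factors are necessary, or how the ratio behaves when the radius grows with $n$. The gap for jointly optimized nonlinear policies also remains open.
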